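\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Kc}{\mathcal K}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Nm}{\mathsf N}

\title{Zero-Shot Inpainting with Local Diffusion Priors:\\ Soft Masks and a Sharp Collar Threshold}
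\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when an unconditional diffusion model can inpaint accurately under a spatially local prior. Suppose that at each noise level the prior can be denoised with a receptive field of radius $r$ on a $D$-dimensional grid. We assume no log-concavity, Lipschitz bound or mixing condition, and we use the score network as a black box that is accurate in $L^2$. We show that the posterior under any slowly varying noise profile can be sampled in total variation in polynomial time. As a consequence, every hole can be inpainted in polynomial time once its mask is softened over a collar of width $r^{1+D/2}$, up to logarithmic factors. This width is sharp. For a narrower collar $w$, every algorithm needs $\exp(\Omega(r^{D+1}/(r+w)))$ network calls on some local prior. The same length is the largest distance over which a local prior can carry correlations. If locality holds only below some noise level, the whole problem reduces to one initialization at that level. For a rectangular hole in the plane, we also sample the conditional law under the original hard constraint in time $\exp(\widetilde O(r^4))$, whatever the size of the hole.
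\end{abstract}

\section{Introduction}

A diffusion model is trained to remove white Gaussian noise, and is then often asked to do something else, such as fill a hole in an image. Let $Z\sim p_0$ be a signal in $\R^d$, and suppose that we observe $y=AZ$, where $A$ keeps the coordinates outside the hole. The zero-shot problem is to draw from
\[
\Law(Z\mid AZ=y)
\]
with no learned object other than the unconditional score.

Aghapour, Bayraktar and Cohen \cite{ABC} study a sampler that initializes the unobserved component $Z^\parallel$ at a noise level $t^*$ and then denoises while correcting the observed component $Z^\perp$. They bound its error by an initialization term plus the conditional mutual information $I(Z^\parallel;Z^\perp\mid X_{t^*})$. Both terms are fixed by the prior, the mask and $t^*$, so they do not decrease with more computation. Some obstruction is unavoidable, because inpainting is cryptographically hard for general priors \cite{Gupta}. The question is which property of images makes accurate sampling possible.

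This paper answers the question for spatial locality, the property that convolutional denoisers rely on. Call a prior $r$-local if, at each noise level, a pixel can be denoised almost optimally from the pixels within distance $r$. Such a prior can have exponentially many modes and arbitrary structure inside each patch.

The answer depends on how the edge of the mask is treated. Practitioners often soften this edge, which lets the sampler redraw a collar of width $w$ around the hole. We prove that the cost of inpainting has a threshold in $w$. Suppressing logarithmic factors, the results on a $D$-dimensional grid are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Collar width in pixels & Cost for $r$-local priors\\
\midrule
$w\gtrsim r^{1+D/2}$ & polynomial, for every prior and every hole\\
$w\lesssim r^{1+D/2}$ & at least $\exp\big(r^{D+1}/(r+w)\big)$, for some prior\\
$w=0$, rectangular hole, $D=2$ & at most $\exp(r^4)$, for every prior\\
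\bottomrule
\end{tabular}
\end{center}
In the first row, the output agrees exactly with the data beyond the collar. It follows the Bayesian posterior for the softened observation, up to any prescribed total variation error. In the last row, it follows $\Law(Z\mid AZ=y)$ itself.

The threshold has a simple origin. A patch with $r^D$ coordinates cannot detect a change of less than $r^{-D/2}$ in its logarithmic noise level. Within such a band of levels, nonuniform noise can be treated as uniform and then corrected by rejection sampling. We show that information travels only about one patch per band. Over all bands it travels a distance $r\cdot r^{D/2}$, and a chain of error-correcting codes shows that it can travel that far.

\subsection{Related Work}

Replacement and projection samplers \cite{RePaint,DDNM,ABC} enforce the measurement but are biased. Particle methods and other corrected samplers have asymptotic guarantees \cite{TDS,Jiao}. Worst-case hardness is proved in \cite{Gupta,BrunaHan,MRR}. Efficient samplers are known for log-concave priors, and for locally log-concave priors given a coarse observation of the whole signal \cite{XGP}. They are also known under a susceptibility condition \cite{BrunaHan}, for linear and low-rank convex quadratic tilts with exact scores \cite{MRR}, and for Bernoulli--Gaussian priors with incoherent measurements \cite{LXC}. To our knowledge, no earlier polynomial guarantee covers large holes under general multimodal local priors.

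Soft masks and per-pixel noise levels are established heuristics \cite{Diff,Forcing}. Mammadov et al.\ \cite{EPS} express the posterior score as an anisotropic denoiser and learn it by fine-tuning. We show that no further training is needed when the anisotropy varies slowly in space.

Kamb and Ganguli \cite{KG} explain the outputs of convolutional diffusion models through locality. Sang and Hsieh \cite{SH} build local recovery circuits from the decay of conditional mutual information, known as a finite Markov length. Hu et al.\ \cite{Hu} bring this construction to diffusion models. Our hypothesis, and the use of local Bayes kernels, come from these two papers. Experiments indicate that locality holds at low noise and can fail in an intermediate window \cite{Hu,ZHL}, so we also treat priors that are local only below a given noise level.

Zhang and Gopalakrishnan \cite{ZG} use a series expansion to show that exact Gibbs distributions remain approximately Markov under weak noise. They conjecture the same for distributions that are only approximately Markov. Our Lemma~\ref{lem:stable} is a result of the latter kind for Gaussian noise, at a strength that shrinks with the patch size.

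Our lower bound uses wiretap codes \cite{Wyner}. It also borrows from \cite{Gupta} the idea of hiding the output of a function until its input can be decoded.

\subsection{Contributions}

First, Theorem~\ref{thm:main} gives a polynomial-time posterior sampler for every slowly varying noise profile. Locality and score accuracy are assumed only for spatially uniform noise, which is the noise seen in training.

Second, Theorem~\ref{thm:inpaint} applies this sampler to inpainting. With a soft mask, both error terms of \cite{ABC} are replaced by an arbitrarily small $\delta$. What remains is the error in sampling their initialization law, and this is zero when the prior is local at all noise levels.

Third, Theorem~\ref{thm:lower} shows that the collar width is optimal up to logarithmic factors, among all algorithms and all ways of softening the mask. With Corollary~\ref{cor:cone}, it also determines the largest correlation length of a local prior.

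Finally, Theorem~\ref{thm:plane} treats hard rectangular masks in the plane. Its running time is quasi-polynomial when $r$ is polylogarithmic.

These are results about computational complexity. We have not optimized the polynomial and logarithmic factors, which are large, and we report no experiments. The results concern pixelwise observations and do not cover super-resolution.

\subsection{Organization}

Section~\ref{sec:method} introduces noise profiles and the schedule behind the sampler. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:theory} states the assumptions and theorems, and the appendices prove them.

\section{Methodology}\label{sec:method}

Let $X_t=Z+W_t$, where $W$ is a Brownian motion independent of $Z$. We index the noise by the \emph{level} $\theta(t)=\operatorname{arsinh}(t^{-1/2})$, which increases as the noise decreases, and put
\[
X(\theta(t)):=\frac{X_t}{\sqrt{1+t}},
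\qquad\text{so that}\qquad
X(\theta)\mid Z\sim\Nc\big(Z\tanh\theta,\ I_d/\cosh^2\theta\big).
\]
At the endpoints, $X(\infty)=Z$, and $X(0)$ is a standard Gaussian vector independent of everything else.

A \emph{profile} is a vector $u\in[0,\infty]^d$, and $X(u):=(X_i(u_i))_{i\le d}$. If $u\le u'$, then $X(u)$ is obtained from $X(u')$ by rescaling each coordinate and adding independent Gaussian noise. In the other direction, set $Y_i(\theta)=\sinh\theta\cosh\theta\,X_i(\theta)$. By time inversion of Brownian motion, for $\theta\le\theta'<\infty$,
\begin{equation}\label{eq:bridge}
Y_i(\theta')=Y_i(\theta)+\Delta\,Z_i+\sqrt\Delta\,\xi_i,
\qquad \Delta=\sinh^2\theta'-\sinh^2\theta,
\end{equation}
where $\xi_i$ is a fresh standard Gaussian variable.

The coordinates are partitioned into nonempty \emph{cells} of at most $V$ coordinates each. The cells are indexed by a box in $\mathbb Z^D$ with $D$ fixed, and distances between cells are measured in $\ell^\infty$. For a set $U$ of cells, $U^+$ consists of the cells within distance one of $U$, and $\partial U=U^+\setminus U$. For an image, a cell is a square block whose side is comparable to the receptive field. Thus $V\asymp r^D$, and $\sqrt V$ cells span about $r^{1+D/2}$ pixels.

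Our target is $\Law(Z\mid X(g))$ for a given profile $g$. A hard mask has $g=0$ on the hole and $g=\infty$ elsewhere. A soft mask rises gradually between these values. The sampler combines two devices.

\emph{Reweighting.} Suppose that a profile $v$ equals a constant $\theta$ outside a set $B$ of cells. Let $\varphi_\theta(\cdot\mid z_i)$ be the density of $X_i(\theta)$ given $Z_i=z_i$, and define
\begin{equation}\label{eq:weight}
\ell_b(z,x)=\prod_{i\in b}\frac{\varphi_{v_i}(x_i\mid z_i)}{\varphi_\theta(x_i\mid z_i)},
\qquad
\Lambda_A=\prod_{b\in A}\ell_b\quad(A\subseteq B).
\end{equation}
Write $\nu_\theta(x,\cdot)=\Law(Z\mid X(\theta)=x)$. Bayes' rule gives
\begin{equation}\label{eq:reweight}
\PP(Z\in dz\mid X(v)=x)\ \propto\ \Lambda_B(z,x)\,\nu_\theta(x,dz).
\end{equation}
Ordinary reverse diffusion samples from $\nu_\theta$. If $B$ is small and $v$ is close to $\theta$, the weight is close to one and rejection sampling is cheap.

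\emph{A lagged schedule.} Fix levels $0\le\theta_*<\Theta$ and a step $h$ that divides $\Theta-\theta_*$. For an integer $s$, let $\lambda_s$ be $\theta_*+sh$ clipped to $[\theta_*,\Theta]$. Given $g\ge\theta_*$, put $\bar g=\min(g,\Theta)$ and
\[
u^s=\min\{\lambda_s,\max\{\bar g,\lambda_{s-2}\}\},
\qquad s=0,\dots,K:=\frac{\Theta-\theta_*}{h}+2 .
\]
These profiles increase from $u^0\equiv\theta_*$ to $u^K\equiv\Theta$. In stage $s$ we visit the cells one at a time, and the \emph{move} $(s,a)$ raises cell $a$ from $u^{s-1}$ to $u^s$. Throughout stage $s$, every level lies in $[\lambda_{s-3},\lambda_s]$.

The move raises a coordinate $i\in a$ in two cases. If $\bar g_i>\lambda_{s-1}$, the new level is at most $\bar g_i$, so the new value is a noised copy of the data. We then call the move \emph{observed}. If $\bar g_i<\lambda_{s-2}$, the new level exceeds $\bar g_i$, and we call the move \emph{generated}. The lag of two steps separates these cases locally.

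\begin{lemma}\label{lem:order}
Let $B_a$ be the set of cells within distance $\rho$ of $a$, and suppose that $\bar g$ varies by at most $h$ on each $B_a$. If $(s,a)$ is observed, $(s',b)$ is generated and $b\in B_a$, then $s'>s$. In particular, no move is of both kinds.
\end{lemma}

\begin{proof}
There are $i\in a$ and $j\in b$ with $\bar g_i>\theta_*+(s-1)h$ and $\bar g_j<\theta_*+(s'-2)h$. Since $\bar g_j\ge\bar g_i-h$, we get $s'-2>s-2$.
\end{proof}

Suppose that the true transition law of each move depended only on the current values in $B_a$. By Lemma~\ref{lem:order}, observed moves would never read generated values. Conditioning on all the observed values would then amount to substituting them into the generated moves. The main work in the proof is to show that these transition laws are local up to a very small error.

\section{Algorithm and Implementation}\label{sec:alg}

Let $\delta\in(0,\frac12]$ be the target error, and let $\varepsilon\in(0,\frac12]$ be the smoothing scale in Assumption~\ref{as:model} below. Throughout, $n\ge d/(\varepsilon\delta)$ is a size parameter and $L=\log n$. Set
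\[
t_0=\frac{(\varepsilon\delta)^2}{10^4\,d},\qquad \Theta=\theta(t_0)=O(L),\qquad \theta_*=\theta(t^*),
\]
where $t^*\in[2t_0,\infty]$ is the largest noise variance at which the prior is assumed to be local.

For the algorithm we may assume that $n$ exceeds a constant depending on $D$. Otherwise we replace $n$ by a fixed power, which only changes the constant $C$ in the theorems. Let $\beta=n^{-10}$, and let $k$ be the least integer with $(2k+3)^{Dk}\ge100/\beta$. Put
\begin{equation}\label{eq:params}
\rho=k+1,\qquad M=(2k+3)^D,\qquad
\frac{c}{2\sqrt V M^3L}\le h\le\frac{c}{\sqrt V M^3L},\qquad
\kappa=\frac{h}{2\rho}.
\end{equation}
Here $c=c(D)>0$ is small, and $h$ is chosen to divide $\Theta-\theta_*$. A ball $B_a$ has at most $M$ cells. Since $k=O(L)$, both $K$ and $1/\kappa$ are at most $\sqrt V L^{O(1)}$. The number of moves is $\Nm\le Kd\le n^2$. In each stage we visit the cells by residue class modulo $\rho+1$.

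We write $\hat\nu_\theta(x,\cdot)$ for the output law of ordinary reverse diffusion started from $x$ at level $\theta$. Lemma~\ref{lem:euler} specifies the discretization. The algorithm fills a table with entries $X_i(\lambda)$ for $\lambda\in\{\lambda_s\}_s\cup\{\bar g_i\}$.

\emph{Step 1: Noising the data.} Starting from $X(g)$, run the forward process to obtain every entry with $\lambda\le\bar g_i$.

\emph{Step 2: Lagged denoising.} Perform the generated moves in order. For each one, use the current values inside $B_a$ and the stored values at a common level outside $B_a$. Sample the clean signal from \eqref{eq:reweight}, and use it to raise cell $a$.

\emph{Step 3: Removing the last noise.} Every coordinate is now at level at least $\Theta$, and a coordinatewise Gaussian draw finishes the sample.

\begin{algorithm}[ht]
\caption{Posterior sampling for a slowly varying profile}\label{alg}
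\begin{algorithmic}[1]
\STATE \textbf{Input:} a profile $g\ge\theta_*$ and the observation $X(g)$.
\STATE Fill all entries $X_i(\lambda)$ with $\lambda\le\bar g_i$ by forward noising.
\FOR{each generated move $(s,a)$, in order}
\STATE Let $u$ and $u'$ be the profiles before and after the move, and let $\theta=\lambda_{s-3}$.
\STATE Let $v=u$ on $B_a$ and $v=\theta$ elsewhere. Read $x=X(v)$ from the table.
\STATE Draw $z\sim\hat\nu_\theta(x,\cdot)$ and accept it with probability $\min\{1,\Lambda_{B_a}(z,x)/2\}$. Repeat until acceptance, or keep the last draw after $\lceil100L\rceil$ trials.
\STATE Draw $X_a(u')$ from $X_a(u)$ by \eqref{eq:bridge}, with $z$ in place of $Z$.
\ENDFOR
\STATE \textbf{Return} $\hat Z_i=X_i(g_i')/\tanh g_i'+\xi_i/\sinh g_i'$, where $g'=\max(g,\Theta)$ and $\xi\sim\Nc(0,I_d)$.
\end{algorithmic}
\end{algorithm}

The network is called only through $\hat\nu_\theta$, with a single noise level as its time input. If $g_i=\infty$, then $\hat Z_i=Z_i$. Running times count real arithmetic operations, random draws and network calls.

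\section{Total Variation Bounds and the Collar Threshold}\label{sec:theory}

We use the latent Gaussian model of \cite{ABC}. We require the latent image to be bounded, but it need not be discrete or separated.

\begin{assumption}\label{as:model}
$Z=S+\varepsilon N$, where $S$ has an arbitrary law on $[-1,1]^d$ and $N\sim\Nc(0,I_d)$ is independent of $S$.
\end{assumption}

\begin{assumption}\label{as:score}
The denoiser $\hat m_t(x)=x+t\hat s_t(x)$ of the score network satisfies
\[
\E\big\|\hat m_t(X_t)-\E[Z\mid X_t]\big\|^2\le\eta\qquad\text{for all }t>0.
\]
\end{assumption}

\begin{assumption}\label{as:local}
For every finite $t\in[t_0,t^*]$ and every set $U$ of cells,
\[
I\big(X_{t,U}\,;\,X_{t,(U^+)^c}\mid X_{t,\partial U}\big)\le\eta .
\]
\end{assumption}

The network in Assumption~\ref{as:score} may have any architecture. Assumption~\ref{as:local} concerns only the prior, and it holds whenever some local denoiser is accurate.

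\begin{proposition}\label{prop:local}
Let Assumption~\ref{as:model} hold. Suppose that for each $t\ge t_0$ some function approximates $\E[Z\mid X_t]$ with mean square error at most $\eta'$, and that its $i$th output depends only on a set of pairwise adjacent cells that includes the cell of $i$. Then Assumption~\ref{as:local} holds with $t^*=\infty$ and $\eta=\eta'/(2t_0)$.
\end{proposition}

\begin{remark}
A receptive field of radius $r$ meets this condition for cells of side $2r$. Taking $t^*<\infty$ also admits global structure. For a discrete label $\mathsf c$, the information in Assumption~\ref{as:local} is at most
\[
H(\mathsf c\mid X_{t,\partial U})+I\big(X_{t,U};X_{t,(U^+)^c}\mid X_{t,\partial U},\mathsf c\big).
\]
Thus the assumption covers mixtures of local priors whose label can be read reliably from any one cell at noise variance $t^*$.
\end{remark}

In the upper bounds below, $C$ is a sufficiently large constant that depends only on $D$.

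\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model}--\ref{as:local} hold with $\eta\le n^{-C}$, and let $\kappa\ge V^{-1/2}L^{-C}$ be as in \eqref{eq:params}. Let $g\in[\theta_*,\infty]^d$ satisfy $|\bar g_i-\bar g_j|\le\kappa$ whenever $i$ and $j$ lie in equal or adjacent cells. Then Algorithm~\ref{alg} runs in time $n^C$, and
\[
\E\,\TV\Big(\Law\big(\hat Z\mid X(g)\big),\ \Law\big(Z\mid X(g)\big)\Big)\le\delta .
\]
\end{theorem}

We turn to inpainting. Let $H$ be the set of cells that contain a missing coordinate. An \emph{inpainting with collar $w$ and error $\delta$} is an output $\hat Z$, computed from the observed coordinates, such that
\[
\hat Z=Z\ \text{ on all cells at distance greater than $w$ from $H$},
\qquad \TV(\Law(\hat Z),p_0)\le\delta .
\]
From now on $w$ is measured in cells. A sampler for $\Law(Z\mid AZ=y)$ gives an inpainting with collar zero. Our soft mask is
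\begin{equation}\label{eq:mask}
g_i=\theta_*+\kappa\,(\dist(i,H)-\rho)_+\ \text{ if this is less than }\Theta,
\qquad g_i=\infty\ \text{ otherwise}.
\end{equation}
Outside $H$, Step 1 can be carried out from the data. Inside $H$, we draw $X_H(\theta_*)$ from an approximation to the slice law $\Law(X_H(\theta_*)\mid X_{H^c}(\theta_*))$. Let $e_0$ be the expected total variation error of that draw. When $t^*=\infty$, the slice law is standard Gaussian and $e_0=0$.

\begin{theorem}\label{thm:inpaint}
Let Assumptions~\ref{as:model}--\ref{as:local} hold with $\eta\le n^{-C}$, and let $H$ be arbitrary. With the mask \eqref{eq:mask} and one slice draw, Algorithm~\ref{alg} runs in time $n^C$ and satisfies
\[
\E\,\TV\Big(\Law\big(\hat Z\mid X_{H^c}(g)\big),\ \Law\big(Z\mid X_{H^c}(g)\big)\Big)\le\delta+e_0 .
\]
Its output is an inpainting with collar $\sqrt V L^C$ and error $\delta+e_0$.
\end{theorem}

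\begin{remark}
The slice law is the target of the projected Langevin phase in \cite{ABC}. Their two error terms remain even when that phase mixes perfectly, whereas perfect mixing here leaves only $\delta$. We do not bound the mixing time when $t^*<\infty$. When $t^*=\infty$, no Langevin phase is needed.
\end{remark}

The proof also limits how far a local prior can carry information.

\begin{corollary}\label{cor:cone}
Let Assumptions~\ref{as:model} and~\ref{as:local} hold with $t^*=\infty$ and $\eta\le n^{-C}$. Attach an independent random input to each cell. Then $p_0$ is within total variation $\delta$ of the law of a vector whose restriction to each cell is a function of the inputs within distance $\sqrt V L^C$.
\end{corollary}

The next theorem shows that the scale $\sqrt V$ cannot be reduced.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that for every $C_0$ there is a $C_1$ with the following property. Suppose that every cell has $V$ coordinates, that the box contains a row of $w+2$ cells for an integer $w\ge0$, and that
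\[
w+2\le\sqrt{V/(C_1L)} .
\]
Then there are a one-cell hole and a finite family of priors with networks, all satisfying Assumptions~\ref{as:model}--\ref{as:local} with $t^*=\infty$ and $\eta=n^{-C_0}$, for which the following holds. Any algorithm that produces an inpainting with collar $w$ and error $\frac12$ for every member of the family makes at least
\[
\exp\big(cV/(w+2)\big)
\]
network calls in the worst case. The networks are local in the sense of Proposition~\ref{prop:local}. Under each prior, two cells at distance $w+1$ have a joint law at total variation at least $\frac12$ from the product of their marginals.
\end{theorem}

\begin{remark}
The lower bound is superpolynomial in $n$ throughout its range as soon as $V/L\to\infty$. It shows that Theorem~\ref{thm:inpaint} and Corollary~\ref{cor:cone} are sharp up to logarithmic factors. The slope in Theorem~\ref{thm:main} is sharp as well, since a sampler for slope $\kappa'$ gives collar $\Theta/\kappa'$. The bound needs no cryptographic assumption. It concerns black-box networks that are accurate in $L^2$, and makes no claim about exact scores.
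\end{remark}

At $w=0$, Theorem~\ref{thm:lower} says that a hard mask must cost $\exp(cV)$. In the plane, the cost need not also be exponential in the area or the perimeter of the hole.

\begin{theorem}\label{thm:plane}
Let $D=2$, and let Assumptions~\ref{as:model}--\ref{as:local} hold with $t^*=\infty$ and $\eta\le n^{-C}$. Suppose that the missing coordinates lie in a rectangle of cells and include all of its interior cells. There is an algorithm with running time $\exp(V^2L^C)$ whose output satisfies $A\hat Z=y$ and
\[
\E\,\TV\big(\Law(\hat Z\mid y),\ \Law(Z\mid AZ=y)\big)\le\delta .
\]
\end{theorem}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemmas~\ref{lem:tv}--\ref{lem:euler} collect standard facts about total variation and reverse diffusion. Lemma~\ref{lem:ratio} shows that the weights \eqref{eq:weight} are close to one. The central step is Lemma~\ref{lem:stable}, which transfers the approximate Markov property from uniform noise to nonuniform noise. It implies that each move is local, and Lemma~\ref{lem:order} then lets us condition by substitution.

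We use the parameters of Section~\ref{sec:alg} and assume $\eta\le\eta_0:=n^{-320}$. Implicit constants depend only on $D$, and $n$ is large.

\begin{lemma}\label{lem:tv}
\begin{enumerate}
\item[(a)] If two laws are built from the same initial law by successive kernels $\Pi_j$ and $\Pi_j'$, their total variation distance is at most $\sum_j\E\,\TV(\Pi_j,\Pi_j')$, with all expectations taken under the first law.
\item[(b)] If $\TV(P,Q)\le e$ for laws of $(\mathsf A,\mathsf B)$, then $\E_P\TV(P_{\mathsf A|\mathsf B},Q_{\mathsf A|\mathsf B})\le2e$.
\item[(c)] If $\TV(P,Q)\le e$ for laws of $(\mathsf A,\mathsf B,\mathsf C)$, and $\mathsf A$ is independent of $\mathsf C$ given $\mathsf B$ under $Q$, then $\E_P\TV(P_{\mathsf A|\mathsf B\mathsf C},P_{\mathsf A|\mathsf B})\le4e$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), exchange the kernels one at a time. The expectation in (b) equals $\TV(P,P_{\mathsf B}\otimes Q_{\mathsf A|\mathsf B})$, which is at most $\TV(P,Q)+\TV(Q_{\mathsf B},P_{\mathsf B})$. For (c), compare both kernels with $Q_{\mathsf A|\mathsf B}$ using (b).
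\end{proof}

\begin{lemma}\label{lem:flat}
Fix $t>0$. Define a modified process by leaving $(X_s)_{s\ge t}$ unchanged and setting $X_s=X_t-(W_t'-W_s')$ for $0\le s\le t$, where $W'$ is an independent Brownian motion. Its law is within total variation $2\sqrt{dt}/\varepsilon$ of the true law. Moreover, $\TV(\Law(X_t),p_0)\le\sqrt{dt}/\varepsilon$.
\end{lemma}

\begin{proof}
Given $(W_s)_{s\le t}$, the law of $X_t=S+\varepsilon N+W_t$ is within $\|W_t\|/\varepsilon$ of $p_0$. Hence the pair $(X_t,(W_s)_{s\le t})$ is within $\sqrt{dt}/\varepsilon$ of the product of $p_0$ and Wiener measure. This proves the last claim. It also shows that the pair is within twice that distance of the product of its marginals. The two processes are the same function of the respective pairs and of independent later increments.
\end{proof}

In the modified process, fix times $\tau_i\le t$. Given all $X_{s,i}$ with $s\ge\tau_i$, the coordinates of the clean signal $X_0$ are independent with laws $\Nc(X_{\tau_i,i},\tau_i)$. This is the draw made in Step 3.

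\begin{lemma}\label{lem:euler}
Write $Y_\gamma=\gamma X_{1/\gamma}$ and $Y_0=0$. On a grid of step $\Delta$ from $\gamma_0$ to $\gamma_1$, start at $Y_{\gamma_0}$ and run the Euler chain
\[
y\leftarrow y+\Delta\,\hat m_{1/\gamma}(y/\gamma)+\sqrt\Delta\,\xi,
\]
with zero drift at $\gamma=0$. The KL divergence from the law of $Y$ on the grid to the law of this chain is at most $2\Delta d+\gamma_1\eta/2$. Consequently, for each $\theta\in[0,\Theta]$ there is a kernel $\hat\nu_\theta$, computable in time $n^{O(1)}$, with
\[
\E\,\TV\big(\hat\nu_\theta(X(\theta),\cdot),\nu_\theta(X(\theta),\cdot)\big)\le\beta .
\]
\end{lemma}

\begin{proof}
The process $m_\gamma=\E[Z\mid Y_\gamma]$ is a martingale, and $Y_\gamma-\int_0^\gamma m_s\,ds$ is a Brownian motion. Let $\hat m_j$ be the drift used at the grid point $\gamma^{(j)}$, evaluated on the true path. Girsanov's theorem, applied as in \cite{Chen}, bounds the divergence by
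\[
\frac12\sum_j\int_{\gamma^{(j)}}^{\gamma^{(j+1)}}\E\|m_\gamma-\hat m_j\|^2\,d\gamma .
\]
By orthogonality, the integrand equals $\E\|m_\gamma\|^2-\E\|m_{\gamma^{(j)}}\|^2+\E\|m_{\gamma^{(j)}}-\hat m_j\|^2$. The differences contribute at most $\Delta\E\|Z\|^2/2\le\Delta d$ by telescoping. A step from $\gamma=0$ contributes at most another $\Delta d$, and the network errors contribute at most $\gamma_1\eta/2$.

To define $\hat\nu_\theta$, take $\gamma_0=\sinh^2\theta$, $\gamma_1=1/t_1$ with $t_1=(\varepsilon\beta/4)^2/d$, and $\Delta\le\beta^2/(8d)$. By Pinsker's inequality, the chain has error at most $\beta/2$. Output $t_1y+\sqrt{t_1}\,\xi$, which adds at most $\beta/2$ by Lemma~\ref{lem:flat}.
\end{proof}

In the next two lemmas, $B=B_a$ and $\theta\in[0,\Theta]$. The profile $v$ equals $\theta$ outside $B$ and satisfies $|v_i-\theta|\le3h$ in $B$. For $A\subseteq B$, let $v^A$ equal $v$ on $A$ and $\theta$ elsewhere. Define
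\[
\Ec=\Big\{(z,x):\ |\ell_b(z,x)-1|\le\frac1{5M^3}\ \text{ for all }b\in B\Big\}.
\]
On $\Ec$ we have $\frac12\le\Lambda_A\le2$ for every $A\subseteq B$.

\begin{lemma}\label{lem:ratio}
If $c$ in \eqref{eq:params} is small enough, then $\PP\big((Z,X(v^A))\notin\Ec\big)\le\eta_0$ for every $A\subseteq B$. In particular, every $f$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:transfer}
\E f(X(v))\le2\,\E f(X(\theta))+\eta_0 .
\end{equation}
\end{lemma}

\begin{proof}
Consider one coordinate. Let $\theta_1$ be its level under $v^A$, and let $\theta_2$ be the other level in its likelihood ratio. Given $Z_i=z$, the variable $\xi=x\cosh\theta_1-z\sinh\theta_1$ is standard Gaussian. Put
\[
\chi=\frac{\cosh\theta_2}{\cosh\theta_1}=1+O(h),\qquad
\mu=\frac{z\sinh(\theta_1-\theta_2)}{\cosh\theta_1}=O(h|z|).
\]
Then $x\cosh\theta_2-z\sinh\theta_2=\chi\xi+\mu$, and therefore
\[
\log\frac{\varphi_{\theta_2}(x\mid z)}{\varphi_{\theta_1}(x\mid z)}
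=\Big[\log\chi-\frac{\chi^2-1}2-\frac{\mu^2}2\Big]-\frac{\chi^2-1}2(\xi^2-1)-\chi\mu\xi .
\]
With probability at least $1-\eta_0/2$ we have $\|Z\|_\infty=O(\sqrt L)$, and then the bracket is $O(h^2L)$. Sum over the coordinates of a cell. Bernstein's inequality for the second term, the Gaussian tail bound for the third, and a union bound over cells give
\[
\max_{b\in B}|\log\ell_b|=O\big(Vh^2L+h\sqrt V L\big)=O(c/M^3)
\]
outside a further event of probability $\eta_0/2$. This proves the first claim. The second follows because $\Lambda_B$ is the density of $\Law(Z,X(v))$ with respect to $\Law(Z,X(\theta))$.
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose also that $\theta\in(\theta_*,\Theta]$ and $v\le\theta$. Then $\Law(X(v))$ is within total variation $\beta$ of a law under which $x_a$ and $x_{B^c}$ are independent given $x_{B\setminus a}$.
\end{lemma}

\begin{proof}
Let $p$ and $p_A$ be the densities of $X(\theta)$ and $X(v^A)$. Then $p_A=T_Ap$, where $T_A$ is the forward noising operator on the cells of $A$. Put
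\[
F_A(x)=\log\frac{p_A(x)}{p(x)}=\log\E[\Lambda_A\mid X(\theta)=x].
\]
We show that $F_B$ is nearly a sum of local functions.

Let $\Ac$ be the family of subsets of $B$ with at most $k$ cells, so $|\Ac|\le2M^k$. For $k\ge2$ we have $(2k+3)^k\le(2k+1)^{3(k-1)}$. The minimality of $k$ therefore gives $M^k\le(100/\beta)^3$. With $\omega=\eta_0^{1/4}=n^{-80}$, it follows that
\begin{equation}\label{eq:small}
M^{-k}\le\beta/100,\qquad M^{2k}\omega=O(\beta^2).
\end{equation}

\emph{Approximate additivity.} For $U\in\Ac$, let $\tilde p_U(x)=p(x_{U^c})\,p(x_U\mid x_{\partial U})$. Assumption~\ref{as:local} and Pinsker's inequality give $\|\tilde p_U-p\|_1\le\sqrt{2\eta_0}$. Since $T_A$ contracts $L^1$, also $\|T_A\tilde p_U-p_A\|_1\le\sqrt{2\eta_0}$.

The operator $T_U$ acts only on the second factor of $\tilde p_U$. Hence $f_U:=T_U\tilde p_U/\tilde p_U$ is a positive function of $x_{U^+}$. If $U'\cap U^+=\emptyset$, then $T_{U'}$ acts only on the first factor, and so
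\begin{equation}\label{eq:factor}
T_{U\cup U'}\tilde p_U=f_U\cdot T_{U'}\tilde p_U .
\end{equation}

Let $\Gc$ be the set of $x$ at which
\begin{align*}
\E[\mathbf 1_{\Ec^c}\Lambda_A\mid X(\theta)=x]&\le\omega&&\text{for all }A\in\Ac\cup\{B\},\\
|T_A\tilde p_U(x)-p_A(x)|/p(x)&\le\omega&&\text{for all }A,U\in\Ac .
\end{align*}
Under $p$, the first left side has mean at most $\eta_0$ by Lemma~\ref{lem:ratio}, and the second has mean at most $\sqrt{2\eta_0}$. Markov's inequality gives $p(\Gc^c)=O(M^{2k}\omega)=O(\beta^2)$.

Fix $x\in\Gc$, and define $G_A=\log\E[\Lambda_A\mid X(\theta)=x,\Ec]$. Then $G_\emptyset=0$ and $e^{G_A}\in[\frac12,2]$. The first condition with $A=\emptyset$ shows that $\Ec$ has conditional probability at least $1-\omega$. For the sets listed above, we obtain
\[
F_A(x)=G_A+O(\omega),\qquad \log\frac{T_A\tilde p_U(x)}{p(x)}=G_A+O(\omega).
\]
Taking logarithms in \eqref{eq:factor} now yields
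\begin{equation}\label{eq:add}
G_{U\cup U'}=G_{U'}+\log f_U(x)+O(\omega)
\qquad\text{if }U\cup U'\in\Ac\text{ and }U'\cap U^+=\emptyset .
\end{equation}

\emph{Expansion over sets of cells.} Let $\phi(\Gamma)=\sum_{A\subseteq\Gamma}(-1)^{|\Gamma\setminus A|}G_A$. M\"obius inversion gives $G_B=\sum_{\emptyset\ne\Gamma\subseteq B}\phi(\Gamma)$. For $\zeta\in\mathbb C^B$, consider
\[
G(\zeta)=\log\E\Big[\prod_{b\in B}\big(1+\zeta_b(\ell_b-1)\big)\,\Big|\,X(\theta)=x,\ \Ec\Big].
\]
If $|\zeta_b|\le2M^2$ for all $b$, the product differs from one by at most $e^{2/5}-1<\frac12$. Thus $G$ is holomorphic on this polydisc and satisfies $|G|\le1$ there. Also $G_A=G(\mathbf 1_A)$, so $\phi(\Gamma)$ is the integral of the mixed derivative $\partial_\Gamma G$ over $[0,1]^\Gamma\times\{0\}^{B\setminus\Gamma}$. Cauchy's estimate with radius $M^2$ gives $|\phi(\Gamma)|\le M^{-2|\Gamma|}$. There are at most $M^j$ sets of size $j$, whence
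\begin{equation}\label{eq:tail}
\sum_{\Gamma\ne\emptyset}|\phi(\Gamma)|\le\tfrac14,\qquad
\sum_{|\Gamma|>k}|\phi(\Gamma)|\le M^{-k}.
\end{equation}

Now let $\Gamma\in\Ac$ be nonempty. Suppose that it splits into nonempty, nonadjacent parts $\Gamma_1$ and $\Gamma_2$. By \eqref{eq:add}, each $A\subseteq\Gamma$ satisfies $G_A=G_{A\cap\Gamma_2}+\log f_{A\cap\Gamma_1}+O(\omega)$. The alternating sum cancels both main terms, so $\phi(\Gamma)=O(2^k\omega)$. If instead $\Gamma$ is connected, then \eqref{eq:add} with $U'=\emptyset$ gives
\[
\phi(\Gamma)=\psi_\Gamma(x)+O(2^k\omega),\qquad
\psi_\Gamma:=\sum_{A\subseteq\Gamma}(-1)^{|\Gamma\setminus A|}\log f_A .
\]
The function $\psi_\Gamma$ is defined on all of $\R^d$ and depends only on $x_{\Gamma^+}$.

\emph{The Markov approximation.} Let $\Psi_1$ be the sum of $\psi_\Gamma$ over the nonempty connected $\Gamma\in\Ac$ with $a\in\Gamma^+$. Let $\Psi_2$ be the sum over the other nonempty connected $\Gamma\in\Ac$. Then $\Psi_1$ depends only on $x_B$, because $\rho=k+1$, and $\Psi_2$ does not depend on $x_a$. By \eqref{eq:small} and \eqref{eq:tail}, on $\Gc$ we have
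\[
|\Psi_1|\le1,\qquad|\Psi_2|\le1,\qquad|F_B-\Psi_1-\Psi_2|\le\beta/100+O(\beta^2).
\]
Clip each $\Psi_j$ to $[-1,1]$, which changes nothing on $\Gc$, and put $q=\tilde p_{\{a\}}\,e^{\Psi_1+\Psi_2}$. This is a function of $x_B$ times a function that does not depend on $x_a$. Its normalization therefore has the required conditional independence.

On $\Gc$ we have $|\log(q/p_B)|\le\beta/50$. Outside $\Gc$, clipping gives $q(\Gc^c)\le e^2(p(\Gc^c)+\sqrt{\eta_0})$, and \eqref{eq:transfer} gives $p_B(\Gc^c)\le2p(\Gc^c)+\eta_0$. Both are $O(\beta^2)$. Hence $\TV(q/\!\int q,\,p_B)\le\|q-p_B\|_1\le\beta$.
\end{proof}

For a move $\mu=(s,a)$ that raises the profile from $u$ to $u'$, define its local kernel
\[
\Pi_\mu=\Law\big(X_a(u')\mid X_{B_a}(u)\big).
\]

\begin{lemma}\label{lem:move}
Let $u^\circ$ be any profile with $u^\circ=u$ on $B_a$ and $u^\circ\le\lambda_s$ elsewhere. Then
\[
\E\,\TV\big(\Law(X_a(u')\mid X(u^\circ)),\ \Pi_\mu\big)\le4\beta .
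\]
If $\mu$ is generated, the kernel $\hat\Pi_\mu$ used by Algorithm~\ref{alg} satisfies $\E\,\TV(\hat\Pi_\mu,\Pi_\mu)=O(L\beta)$. Both expectations are under the true law.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:stable} with $\theta=\lambda_s$, and with $v=u'$ on $B=B_a$. We obtain $X_a(u)$ from $X_a(v)$, and $X_{B^c}(u^\circ)$ from $X_{B^c}(v)$, by independent noising. Apply the same noising to the approximating law. Under the resulting law, $(X_a(u'),X_a(u))$ is independent of $X_{B^c}(u^\circ)$ given $X_{B\setminus a}(u)$. Hence $X_a(u')$ is independent of $X_{B^c}(u^\circ)$ given $X_B(u)$. Lemma~\ref{lem:tv}(c) proves the first claim.

For the second claim, let $\theta$ and $v$ be as in the algorithm. If $z$ were drawn exactly from $\Law(Z\mid X(v))$, the move would have kernel $\Law(X_a(u')\mid X(v))$, to which the first claim applies. The draw of $z$ has three sources of error.
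\begin{itemize}
\item By Lemma~\ref{lem:euler} and \eqref{eq:transfer}, replacing $\hat\nu_\theta$ by $\nu_\theta$ costs at most $2\beta+\eta_0$ per trial.
\item An accepted draw then has law proportional to $\min(\Lambda_B,2)\,\nu_\theta$. By \eqref{eq:reweight}, its distance from the target is at most $\PP(\Lambda_B>2\mid X(v))$, which has mean at most $\eta_0$.
\item Each trial accepts with probability at least $\frac18$, unless $\nu_\theta(x,\{z:(z,x)\notin\Ec\})>\frac12$. This exception has probability at most $2\eta_0$ for $x=X(\theta)$, and hence at most $5\eta_0$ for $x=X(v)$. So all trials fail with probability at most $5\eta_0+(7/8)^{100L}\le\beta$.
\end{itemize}
These errors sum to $O(L\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from $\Nm\le n^2$ and Lemma~\ref{lem:euler}. Since $2\rho\kappa=h$, Lemma~\ref{lem:order} applies.

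Let $P$ be the true law of the table. Let $Q$ be the law obtained by drawing $X(\theta_*)$ from its true law and then performing every move, observed or generated, with its local kernel $\Pi_\mu$. Under $P$, all entries revealed before a move are obtained from the current state $X(u)$ by independent noising. The law of the new entries given the past is therefore $\Law(X_a(u')\mid X(u))$. Lemma~\ref{lem:move} with $u^\circ=u$ and Lemma~\ref{lem:tv}(a) give
\begin{equation}\label{eq:PQ}
\TV(P,Q)\le4\Nm\beta .
\end{equation}

Let $O$ consist of $X(\theta_*)$ and the entries produced by observed moves. These are exactly the entries filled in Step 1. By Lemma~\ref{lem:order}, the local kernel of an observed move reads only entries of $O$. Hence $Q=Q_O\otimes Q_{\rm gen}$, where $Q_{\rm gen}$ performs the generated moves in order with the kernels $\Pi_\mu$, treating $O$ as given. Put $P'=P_O\otimes Q_{\rm gen}$. By \eqref{eq:PQ}, $\TV(P,P')\le8\Nm\beta$.

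The law $\hat P$ of the algorithm's table is obtained from $P'$ by replacing each generated kernel $\Pi_\mu$ with $\hat\Pi_\mu$. Lemmas~\ref{lem:tv}(a) and~\ref{lem:move} give
\[
\TV(P',\hat P)\le\sum_{\mu\text{ generated}}\E_{P'}\TV(\Pi_\mu,\hat\Pi_\mu)
\le\Nm\big(O(L\beta)+8\Nm\beta\big).
\]
Thus $\TV(P,\hat P)=O(n^{-6})\le\delta/50$.

It remains to treat the levels above $\Theta$. Replace the true process by the modified process of Lemma~\ref{lem:flat} with $t=t_0$. This changes each of $\Law(X(g),Z)$ and $\Law(X(g),\hat Z)$ by at most $\delta/50$. In the modified process, $X(g)$ is a function of $X(\bar g)$ and of Brownian increments that are independent of the table. Step 2 does not read these increments, and Step 3 is the exact conditional law of $Z$ given the table and the increments. Therefore
\[
\TV\big(\Law(X(g),\hat Z),\ \Law(X(g),Z)\big)\le3\delta/50 .
\]
The two laws have the same first marginal, so this proves the theorem.
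\end{proof}

\section{Proofs of Theorem~\ref{thm:inpaint} and Corollary~\ref{cor:cone}}\label{app:inpaint}

Both results follow from the dependence structure of the law $Q$ in \eqref{eq:PQ}. That estimate does not use the network.

\begin{proof}[Proof of Theorem~\ref{thm:inpaint}]
The mask \eqref{eq:mask} satisfies the slope condition of Theorem~\ref{thm:main}. It equals $\theta_*$ within distance $\rho$ of $H$, so no observed move reads a cell of $H$. Under $Q$, the vector $X_H(\theta_*)$ is therefore independent of the other entries of $O$ given $X_{H^c}(\theta_*)$.

By \eqref{eq:PQ} and Lemma~\ref{lem:tv}(c), forward noising outside $H$ followed by the slice draw produces $O$ with error at most $16\Nm\beta+e_0$. The completed table then has error at most $\delta/50+16\Nm\beta+e_0$. The slice draw reads only table entries, so the last paragraph of Appendix~\ref{app:main} applies with $X_{H^c}(g)$ in place of $X(g)$. The total error is at most $\delta+e_0$.

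Taking marginals bounds $\TV(\Law(\hat Z),p_0)$. Finally, $g_i=\infty$ and $\hat Z_i=Z_i$ whenever $\dist(i,H)\ge\rho+\Theta/\kappa$, and this distance is at most $\sqrt V L^C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cone}]
Take $g\equiv0$. Under $Q$, the initial coordinates are independent. Cells in one residue class modulo $\rho+1$ do not read each other, so their moves within a stage can be performed simultaneously. Thus $Q$ is generated by $K(\rho+1)^D$ layers of kernels of radius $\rho$. Each entry depends only on the random inputs within distance
\begin{equation}\label{eq:R}
R=K\rho(\rho+1)^D\le\sqrt V L^{O(1)} .
\end{equation}
Step 3 acts on each coordinate separately. By \eqref{eq:PQ} and Lemma~\ref{lem:flat}, applying it under $Q$ gives a law within $4\Nm\beta+\delta/50\le\delta$ of $p_0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:local}}

We use the variational lower bound of a diffusion model \cite{DDPM} as a Gibbs potential. For a local denoiser it is a sum of local terms, and accuracy of the denoiser makes the associated Gibbs law close to the true one.

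\begin{proof}
Fix $t\ge t_0$. Consider the Euler chain of Lemma~\ref{lem:euler} from $0$ to $\gamma=1/t$, driven by the local denoiser. Write its joint density as $q(\mathbf y,y)$, where $y$ is the endpoint and $\mathbf y$ is the intermediate path. The true joint density is $p(y)\,b(\mathbf y\mid y)$, where $p$ is the density of $Y_\gamma$ and $b$ is that of a Brownian bridge with independent coordinates. Define
\[
\Psi(y)=\int b(\mathbf y\mid y)\log\frac{q(\mathbf y,y)}{b(\mathbf y\mid y)}\,d\mathbf y .
\]
The function $\log q$ is a sum of terms, one for each step and coordinate. Each term involves only a set of pairwise adjacent cells and is integrable under the true law. The bridge has independent coordinates, and its entropy does not depend on $y$. Hence $\Psi$ is almost everywhere a finite sum of terms that each involve only pairwise adjacent cells.

Jensen's inequality gives $\int e^\Psi\le1$. The density $q'=e^\Psi/\int e^\Psi$ therefore satisfies
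\[
\KL(p\,\|\,q')\le\E_p[\log p-\Psi]=\KL(p\,b\,\|\,q)\le2\Delta d+\frac{\eta'}{2t}.
\]
A set of pairwise adjacent cells cannot meet both $U$ and $(U^+)^c$. So under $q'$ these two regions are independent given $\partial U$. Conditional mutual information is the least KL divergence to a law with this independence. Letting $\Delta\to0$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The hole encodes a random key. The next $w+1$ cells each encode its image under a permutation. The codes become readable one after another as the noise decreases, starting from the hole. A denoiser then needs to look only one cell back, and it evaluates the permutation only in the forward direction. Inpainting requires inverting it.

Put $J=w+2$. In this appendix, the channel with signal-to-noise ratio $\gamma$ maps $S\in\{\pm1\}^V$ to $\gamma S+\sqrt\gamma\,\xi$. The letters $c$ and $C'$ denote positive universal constants.

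\begin{lemma}\label{lem:codes}
Let $e_1=C'\exp(-cV/J^2)$. There are a key set $\Kc$ with $|\Kc|\ge\exp(cV/J)$ and randomized encoders from $\Kc$ to $\{\pm1\}^V$, indexed by $j=0,\dots,J-1$, such that the following hold for a uniform key.
\begin{enumerate}
\item[(a)] If $\gamma\ge(j+1)/J$, the key can be decoded from the channel output of code $j$ with error probability at most $e_1$.
\item[(b)] If $\gamma\le(j+\frac12)/J$, the law of that output given the key is within expected total variation $e_1$ of a law that does not depend on the key.
\end{enumerate}
\end{lemma}

\begin{proof}
Lower ratios can be simulated from higher ones, so it suffices to treat $\gamma^+=(j+1)/J$ and $\gamma^-=(j+\frac12)/J$. Let $I(\gamma)$ be the mutual information of one channel use with a uniform sign as input. By the I--MMSE identity \cite{GSV}, $I'\ge c_0>0$ on $[0,1]$. Thus $V(I(\gamma^+)-I(\gamma^-))\ge G:=c_0V/(2J)$.

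Take $|\Kc|=\lceil e^{G/4}\rceil$. Assign to each key $m_j=\lceil\exp(VI(\gamma^-)+G/4)\rceil$ independent uniform codewords. The encoder picks one of them at random.

The information density is $\iota=\sum_{l\le V}\log\big(2/(1+e^{-2S_lY_l})\big)$, where $Y$ is the channel output. It has mean $VI(\gamma)$, and for $\gamma\le1$ it is $2\sqrt V$-Lipschitz in the Gaussian noise. Each of its tails at distance $G/8$ has probability at most $\exp(-G^2/(512V))$.

We use two standard bounds on averages over the codebook, valid for every threshold $\tau$. Threshold decoding among $m$ codewords has error at most $\PP(\iota\le\tau)+me^{-\tau}$. By the soft-covering lemma \cite{Cuff}, the output law of a uniform choice among $m$ codewords is within expected total variation $\PP(\iota>\tau)+\frac12\sqrt{e^\tau/m}$ of the output law of a uniform input.

Apply the first bound at $\gamma^+$, with $\tau=VI(\gamma^+)-G/8$ and $m=|\Kc|m_j\le4\exp(VI(\gamma^+)-G/2)$. Apply the second at $\gamma^-$, with $\tau=VI(\gamma^-)+G/8$ and $m=m_j$. The sum of the two errors has mean at most
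\[
2e^{-G^2/(512V)}+4e^{-3G/8}+\tfrac12e^{-G/16}\le e_1 .
\]
Some codebook therefore satisfies both (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Number a row of cells $0,\dots,J-1$, and let the hole be cell $0$. The family is indexed by the permutations $\pi$ of $\Kc$. Draw a uniform key $\mathsf k$. Let $S_0$ encode $\mathsf k$ with code $0$, and let $S_i$ encode $\pi(\mathsf k)$ with code $i$ for $1\le i<J$. The encoders use independent randomness. Set $S=0$ on all other cells, and let $Z=S+\varepsilon N$.

\emph{The network.} Put $\gamma=1/(t+\varepsilon^2)$ and $Y=\gamma X_t$, which is the channel output for $S$. Since
\[
\E[Z\mid X_t]=\frac{t\,\E[S\mid Y]+\varepsilon^2X_t}{t+\varepsilon^2},
\]
it suffices to approximate $\E[S\mid Y]$. Let $j\ge0$ be the integer with $j/J<\gamma\le(j+1)/J$.

For a cell $i\ne j$ of the row, and for $i=j=0$, use the estimate $\hat S_i=\E[S_i\mid Y_i]$. It does not depend on $\pi$, because each cell carries a uniform key. For $i=j\ge1$, decode the key of cell $j-1$, and apply $\pi$ to it if $j=1$. Let $\hat S_j$ be the posterior mean of $S_j$ given $Y_j$ and this key. The resulting network is local, and a call to it evaluates $\pi$ at most once.

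\emph{Accuracy.} Let $S_i^*=\E[S_i\mid Y_i,\mathsf k]=\E[S_i\mid Y,\mathsf k]$. By Jensen's inequality,
\[
\E\|\hat S_i-\E[S_i\mid Y]\|^2\le\E\|\hat S_i-S_i^*\|^2 .
\]
There are four cases.
\begin{itemize}
\item If $i<j$, then $\hat S_i$ is the best approximation to $S_i^*$ by a function of $Y_i$. Substituting the decoded key gives one such function, so the error is at most $4Ve_1$.
\item If $i=j\ge1$, the key used is correct except with probability $e_1$. The error is again at most $4Ve_1$.
\item If $i>j$, extend $Y_i$ to an observation $Y_i'$ at ratio $\gamma+\frac1{2J}\le(i+\frac12)/J$ by adding an independent increment $\frac1{2J}S_i+(2J)^{-1/2}\xi$. Then $Y_i$ is a noised copy of $Y_i'$. By Lemma~\ref{lem:codes}(b), the law of $(Y_i,Y_i',\mathsf k)$ is within $e_1$ of one under which $\mathsf k$ is independent of $(Y_i,Y_i')$. For a coordinate $l$,
\[
\E[\operatorname{sign}(Y'_{i,l}-Y_{i,l})\mid Y_i,\mathsf k]=\alpha S^*_{i,l},
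\qquad\alpha=\PP\big(|\xi_l|\le(2J)^{-1/2}\big)\ge c/\sqrt J .
\]
Conditioning only on $Y_i$ gives $\alpha\hat S_{i,l}$. Lemma~\ref{lem:tv}(c) yields $\E|S^*_{i,l}-\hat S_{i,l}|\le8e_1/\alpha$. Both variables lie in $[-1,1]$, so the error for the cell is $O(V\sqrt J\,e_1)$.
\item If $i=j=0$, we compare $\hat S_0$ with $\E[S_0\mid Y]$ directly. By Lemma~\ref{lem:codes}(b), the joint law is within $Je_1$ of one under which $(S_0,Y_0)$ is independent of the other observations. Lemma~\ref{lem:tv}(c) bounds the error by $O(VJe_1)$.
\end{itemize}
The total error is $\eta'=O(VJ^{3/2}e_1)=O(n^{3-cC_1})$. Since $t_0\ge10^{-4}n^{-2}$, a large $C_1$ ensures that $\eta'/(2t_0)\le n^{-C_0}$. Assumption~\ref{as:score} follows, and Proposition~\ref{prop:local} gives Assumption~\ref{as:local}.

\emph{Hardness.} The clean signal has ratio $\varepsilon^{-2}\ge1$, so Lemma~\ref{lem:codes}(a) provides decoders $\mathrm{dec}_i$ for its cells. The event
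\[
\mathcal F=\big\{z:\ \pi(\mathrm{dec}_0(z_0))=\mathrm{dec}_{J-1}(z_{J-1})\big\}
\]
has probability at least $1-2e_1$ under $p_0$. Under the product of the marginals of cells $0$ and $J-1$, it has probability at most $e_1+1/|\Kc|$. This proves the last claim of the theorem when $C_1$ is large.

An inpainting with error $\frac12$ lies in $\mathcal F$ with probability at least $\frac12-2e_1$. It preserves cell $J-1$, which is at distance $w+1$ from the hole. Hence $\mathrm{dec}_0(\hat Z_0)=\mathsf k$ with probability at least $\frac12-3e_1\ge\frac14$.

The input of the algorithm can be simulated from $\pi(\mathsf k)$ alone. An algorithm with $q$ network calls therefore recovers $\mathsf k$ from $\pi(\mathsf k)$ with $q$ forward evaluations of $\pi$. Now let $\pi$ be uniform. Until $\mathsf k$ is queried, it is uniform among the unqueried keys, so the success probability is at most $(q+1)/|\Kc|$. Thus $q\ge|\Kc|/4-1$. Since $V/J\ge C_1$, this gives the stated bound after decreasing $c$.
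\end{proof}

\section{Proof of Theorem~\ref{thm:plane}}

We learn a discretization of the local model $Q$ from unconditional samples. By Assumption~\ref{as:local}, only the observations next to the hole matter. Their ancestors in $Q$ form a thin ring, on which exact inference is affordable.

\begin{proof}
Take $g\equiv0$, so that the table consists of the vectors $X(\lambda_s)$.

\emph{Discretization.} Given $Z$, the table is a Gaussian Markov chain that starts at level $\Theta$ with variance $\cosh^{-2}\Theta$. The transition from $\lambda_s$ to $\lambda_{s-1}$ has a coefficient in $[0,1]$ and noise variance
\[
1-\tanh^2\lambda_{s-1}/\tanh^2\lambda_s\ \ge\ h\cosh^{-2}\Theta\ =\ n^{-O(1)} .
\]
The precision matrix of the table therefore has norm $n^{O(1)}$. It follows that the gradient of the density of $P$ has $L^1$ norm $n^{O(1)}$.

Partition $[-n,n]$ into intervals of length $n^{-C'}$, and give each entry the index of its nearest interval. Let $\bar P$ be the law obtained by replacing every entry with an independent uniform point of its interval. For large $C'$, the $L^1$ Poincar\'e inequality on cubes and Gaussian tail bounds give $\TV(P,\bar P)\le\beta$.

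By Lemma~\ref{lem:move}, for each move the law $P$ is within $4\beta$ of one under which the new entries depend on the past only through $X_{B_a}(u)$. So $\bar P$ is within $5\beta$ of such a law. By Lemma~\ref{lem:tv}(c), the full and local kernels of the move under $\bar P$ differ by at most $20\beta$ on average. The same holds for the indices, because the positions within the intervals are independent of everything else. Thus the law of the indices is within $20\Nm\beta$ of the Bayesian network formed from its own local kernels.

\emph{Learning the kernels.} A local kernel involves at most $(M+1)V$ indices, which take $n^{O(MV)}$ joint values. Draw $n^{O(MV)}$ independent unconditional samples using $\hat\nu_0$, and noise each one to obtain a table. By Lemma~\ref{lem:euler}, every empirical local marginal is then within expected total variation $2\beta$ of the true one. Form the network from the empirical kernels, and restore uniform positions within the intervals. By Lemma~\ref{lem:tv}(a) and (b), its law $\hat Q$ satisfies $\E\,\TV(P,\hat Q)=O(\Nm\beta)$.

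\emph{Conditioning.} Let $U$ be the rectangle, and let $O_0$ be the set of observed coordinates in $U^+$. Assumption~\ref{as:local} at $t_0$ and the chain rule give
\[
I\big(X_{\rm hole}(\Theta);\,X_{(U^+)^c}(\Theta)\mid X_{O_0}(\Theta)\big)\le\eta .
\]
Consider the conditional law of $X_{\rm hole}(\Theta)$ given $X_{O_0}(\Theta)$ under $\hat Q$, defined arbitrarily on null events. By Pinsker's inequality and Lemma~\ref{lem:tv}(b), it approximates the true conditional law given all observed coordinates of $X(\Theta)$, with expected error $O(\Nm\beta)+\sqrt\eta$.

The algorithm applies this kernel to $Z_{O_0}\tanh\Theta$, divides the result by $\tanh\Theta$, and leaves the observed coordinates unchanged. We have $X(\Theta)=X_{t_0}\tanh\Theta$, and $\TV(\Law(X_{t_0}),p_0)\le\delta/100$ by Lemma~\ref{lem:flat}. Using $Z$ in place of $X_{t_0}$ therefore adds at most $\delta/50$. The total error is at most $\delta$.

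\emph{Running time.} It suffices to sample the ancestors of the conditioned indices, since the remaining indices can then be drawn forward. By \eqref{eq:R}, these ancestors lie in the ring of cells within distance $R+1$ of the boundary cells of $U$. Each factor of the network involves cells at mutual distance at most $2\rho$.

If $U$ has at most $10R$ columns, sweep the ring row by row. Only $O(R\rho)$ cells are active at a time. Otherwise, call a column central if it is more than $R+1$ from both vertical sides of $U$ and lies between them. Each central column meets the ring in $O(R)$ cells. Keep the first $2\rho$ and the last $2\rho$ central columns active throughout. They separate the ring into two end pieces of width $O(R)$, which we sweep by rows, and a middle piece, which we sweep by columns. Again $O(R\rho)$ cells are active at a time.

A cell carries at most $KV$ indices, each with $n^{O(1)}$ values. Variable elimination followed by backward sampling \cite{KF} therefore takes time
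\[
n^{O(1)}\exp\big(O(R\rho KVL)\big)\le\exp(V^2L^C).
\]
This bound also covers the learning step.
\end{proof}

\end{document}
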